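# Convergence exponents of truncated Langevin-Hastings algorithms for the spatial Poisson-log normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langevin-Hastings updates with conditional means truncated at a level $H$ are a standard tool for spatial count data. We determine their convergence rates, with upper and lower bounds matching up to a factor $n^{o(1)}$, for $n$ observations generated from a Poisson-log normal model with non-negative summable correlations and a well-conditioned covariance matrix. Updates are lazy and optimally tuned. From a warm start the mixing time is $n^{1/3}+n\exp\{-(\log H)^2/(2\sigma^2)\}$, where $\sigma^2$ is the variance of the field. A fixed $H$ therefore gives the random walk exponent. The same formula holds for a hybrid algorithm with unknown regression and covariance parameters, assuming a powered exponential correlation and a compactly supported prior. For known parameters and polynomially growing $H$, the spectral gap has a discontinuous exponent: it is $1/(nH)$ below $H=n^{1/4}$ and $\min(n^{-1/2},1/H)$ above. For large $H$, a burn-in of $n^{1/2+o(1)}$ updates from an explicit start suffices.

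*Keywords:* generalized linear mixed model; geometric ergodicity; hybrid algorithm; Langevin-Hastings update; mixing time; Poisson-log normal distribution; spatial statistics; spectral gap; truncated gradient.

## 1 Introduction

Model-based geostatistics (Diggle *et al.*, 1998) describes spatial counts through an unobserved Gaussian field. There is one random effect for each observation, so the dimension of the posterior grows with the data set, and the posterior does not become Gaussian. The feasibility of an analysis then depends on how the cost of Markov chain Monte Carlo (MCMC) grows with the number $n$ of observations.

Christensen *et al.* (2000) proposed Langevin-Hastings updates for this purpose. They appealed to scaling results for product densities, which suggest $n^{1/3}$ iterations against $n$ for a random walk. To obtain geometric ergodicity they truncated the conditional means in the gradient at a constant $H$, and for Bayesian inference they placed the update in a hybrid algorithm. We ask whether the $n^{1/3}$ law survives the spatial dependence, the truncation and the unknown parameters, and what geometric rate the truncation provides.

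The answers below concern lazy updates and data generated from the Poisson-log normal model on an expanding domain (Conditions A and B in Section 2.1). Factors $n^{o(1)}$ are ignored.

(I) The mixing time from a warm start is $n^{1/3}$ plus the expected number of truncated sites. The $n^{1/3}$ law holds exactly when $\log H\ge(1-o(1))\,\sigma(\frac43\log n)^{1/2}$. For fixed $H$ the exponent is that of the random walk.

(II) For $H=n^\kappa$, the best spectral gap is $n^{-1-\kappa}$ when $\kappa<1/4$, which is no better than for the random walk. It jumps to $n^{-1/2}$ as $\kappa$ passes $1/4$, and deteriorates again beyond $1/2$.

(III) The mixing time in (I) is unchanged when the regression, variance and correlation parameters are unknown with a compactly supported prior, although the posterior need not then be log-concave.

(IV) For large $H$, a burn-in of $n^{1/2}$ updates from an explicit start is sufficient, with or without unknown parameters.

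Section 2 specifies the model and algorithms and reviews earlier work. Section 3 treats known parameters, and Section 4 treats unknown parameters and burn-in. Section 5 discusses consequences and limitations. The proofs are in the Appendix.

## 2 The Poisson-log normal model on an expanding domain

### 2.1 Setup

Let $\gamma$ be standard normal in $\mathbb R^d$, let $Q$ be an $n\times d$ matrix, and put $S=Q\gamma$ and $\Sigma=QQ^{\mathrm T}$. Given $\gamma$, the counts $y_1,\dots,y_n$ are independent Poisson variables with means
$$\mu_i=\exp(\eta_i),\qquad \eta_i=d_i^{\mathrm T}\beta+S_i,$$
where $d_i^{\mathrm T}$ is the $i$th row of an $n\times p$ design matrix $D$. We consider sequences of models as $n\to\infty$, with a constant $\Lambda\ge1$. For known parameters we assume the following.

**Condition A.** We have $n\le d\le\Lambda n$ and $|d_i^{\mathrm T}\beta|\le\Lambda$. The matrix $\Sigma$ has diagonal entries equal to a fixed $\sigma^2$, non-negative entries, row sums at most $\Lambda$, and eigenvalues at least $1/\Lambda$.

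For unknown $\theta=(\beta,\sigma,\log\alpha)$, of fixed dimension $k=p+2$, we use a parametric model.

**Condition B.**

1. $\Sigma_{ij}=\sigma^2\exp\{-(|x_i-x_j|/\alpha)^\delta\}$ with known $\delta\in(0,2]$. The distance from each location $x_i\in\mathbb R^2$ to its nearest neighbour lies in $[1/\Lambda,\Lambda]$.
2. $|d_i|\le\Lambda$, $D^{\mathrm T}D\ge nI/\Lambda$ and $n\le d\le\Lambda n$.
3. The prior is supported on a compact box $\Theta$ with $\sigma>0$, where its density is bounded away from $0$ and $\infty$.
4. The first and second derivatives of $\theta\mapsto Q$ are continuous, with operator norms at most $(\log n)^\Lambda$.

Condition B implies Condition A uniformly on $\Theta$, with a larger $\Lambda$. The eigenvalue bound follows from the separation of the locations and the positivity of the spectral density (Wendland, 2005, Theorem 12.3). Item 4 holds for the symmetric square root, and for circulant embeddings with eigenvalues bounded away from zero. It also holds for the Cholesky factor, because triangular projection has norm $O(\log n)$ (Kwapień and Pełczyński, 1970).

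### 2.2 Algorithms and measures of convergence

Write $\pi$ for the posterior. For known parameters its density is proportional to $e^{-V}$, where
$$V(\gamma)=\tfrac12|\gamma|^2+\sum_i(\mu_i-y_i\eta_i).$$
The truncated Langevin-Hastings update proposes
$$\gamma'=\gamma-\tfrac h2B(\gamma)+\sqrt h\,\xi,\qquad B(\gamma)=\gamma+Q^{\mathrm T}\{\mu_i\wedge H-y_i\}_{i=1}^n,\tag{1}$$
with $\xi$ standard normal, and applies the Metropolis-Hastings rule. The level $H=H_n\in[1,\infty]$ is non-random, and $H=\infty$ means no truncation. The random walk update has $B=0$. Updates are *lazy*, meaning that each is skipped with probability $1/2$.

An initial law is *$M$-warm* if its density with respect to $\pi$ is at most $M$. Let $t(M,\varepsilon)$ be the number of iterations needed to bring every such law within total variation distance $\varepsilon$ of $\pi$. A reversible kernel $P$ has Dirichlet form $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$ and spectral gap $\operatorname{Gap}=\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$. For a lazy kernel, $1-\operatorname{Gap}$ is the geometric rate of convergence in $L^2(\pi)$.

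Our bounds are exact up to powers of
$$L=\exp\{(\log n)^{2/3}\}=n^{o(1)}.$$
Constants $c,C>0$ do not depend on $n$, $M$ or $\varepsilon$.

### 2.3 Earlier results on dependence on the dimension

The orders $n$ and $n^{1/3}$ come from diffusion limits for product densities (Roberts *et al.*, 1997; Roberts and Rosenthal, 1998). Extensions cover random walks on Gibbs fields (Breyer and Roberts, 2000) and Langevin updates for measures with a density relative to a Gaussian measure on a Hilbert space (Pillai *et al.*, 2012). Christensen *et al.* (2005) and Jourdain *et al.* (2014) identified the scale $h=n^{-1/2}$ in the transient phase for Gaussian and product targets.

Among mixing time bounds, Chewi *et al.* (2021) obtained $d^{1/3}$ from a warm start for the standard Gaussian. They showed that $d^{1/2}$ is the correct order over smooth strongly log-concave targets; see also Wu *et al.* (2022). Chen and Gatmiry (2023) give improvements under global third derivative conditions. Tang and Yang (2022) obtain $d^{1/3}$ for nearly Gaussian posteriors, with sample size much larger than the dimension. Cold starts can cost nearly order $d$ (Lee *et al.*, 2021), which Altschuler and Chewi (2024) avoid by running a different algorithm first. Andrieu *et al.* (2024) obtain the random walk gap for smooth strongly log-concave targets. These results do not treat the truncated proposal (1), and our $V$ has an unbounded Hessian.

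Truncation of the drift goes back to Roberts and Tweedie (1996). For the present model, Christensen *et al.* (2001) proved that (1) is geometrically ergodic for finite $H$ and small $h$, but not for $H=\infty$. Roy and Zhang (2021) give related qualitative results. Ascolani and Zanella (2024) and Ascolani *et al.* (2024) bound warm start mixing times for hierarchical models with conditionally independent groups. We borrow their idea of combining MCMC estimates with large sample behaviour of the parameter posterior.

## 3 Simulation of the random effects for known parameters

### 3.1 Mixing from a warm start

Define
$$N=1+n\exp\Big\{-\frac{(\log H)^2}{2\sigma^2}\Big\},\qquad \tau=n^{1/3}+N.\tag{2}$$
Up to a power of $L$, $N$ is one plus the expected number of sites with $\mu_i>H$.

**Theorem 1.** *Assume Condition A and let the data be generated from the model. There is a $C$ such that, for every $M\ge2$ and $0<\varepsilon\le1/4$, the update (1) satisfies*
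$$L^{-C}\tau\le\inf_{h>0}t(M,\varepsilon)\le L^C\tau$$
*with probability tending to one. The same holds for the random walk with $\tau=n$.*

Thus $\log H=\sigma(2a\log n)^{1/2}$ gives the exponent $\max(1/3,1-a)$. The reason for the second term in $\tau$ is that, at sites whose count is well above $H$, the drift points upwards even in equilibrium. These sites reveal the direction of a proposed move once $hN$ is large, and a reversible chain must then reject it.

### 3.2 The rate of geometric ergodicity

The spectral gap also depends on states far from equilibrium, and it responds to $H$ on a different scale.

**Theorem 2.** *Assume Condition A, let the data be generated from the model, and suppose that $\log H/\log n\to\kappa\in[0,\infty)$ with $\kappa\ne1/4$. With probability tending to one, $\sup_{h>0}\operatorname{Gap}$ for the update (1) lies within a factor $L^C$ of*
$$\begin{cases}1/(nH),&\kappa<1/4,\\ \min(n^{-1/2},\,1/H),&\kappa>1/4.\end{cases}$$
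*For the random walk it lies within a factor $L^C$ of $1/n$.*

The jump is caused by the corner of $\mu\wedge H$. If all means equal $H$ and $H\sqrt h$ is small, the log acceptance ratio is of order $-hHn$. This trap disappears when the drift, of size $hH$, dominates the noise, of size $\sqrt h$. Other states force $h\le n^{-1/2+o(1)}$, so escaping the trap requires $H$ to exceed about $n^{1/4}$.

## 4 Unknown model parameters and burn-in

### 4.1 The hybrid algorithm

A scan of the hybrid algorithm updates $\gamma$ by (1), and then $\beta$, $\sigma$ and $\log\alpha$ in turn with $\gamma$ held fixed. Now $\pi$ is the joint posterior of $(\theta,\gamma)$, and $t(M,\varepsilon)$ counts scans.

**Theorem 3.** *Assume Condition B, let the data be generated with parameter $\theta_0\in\Theta$, and use $\sigma=\sigma_0$ in (2). There is a $C$ such that, for every $M\ge2$ and $0<\varepsilon\le1/4$, the following hold with probability tending to one.*

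1. *For every $h$, and for all parameter updates that preserve $\pi$ and leave $\gamma$ unchanged, $t(M,\varepsilon)\ge L^{-C}\tau$.*
2. *With Gaussian random walk updates of the parameters and suitable non-random proposal variances, $t(M,\varepsilon)\le L^C\tau$.*

*If $N\le n^{1/2}$, part 2 also holds with a Langevin-Hastings update of $\beta$ using the truncated gradient $D^{\mathrm T}\{y_i-\mu_i\wedge H\}_{i=1}^n$. If $\gamma$ is updated by a random walk, parts 1 and 2 hold with $\tau=n$.*

In particular, for large $H$ the lazy versions of the two hybrid algorithms compared by Christensen *et al.* (2000) need $n^{1/3+o(1)}$ and $n^{1+o(1)}$ scans, respectively.

### 4.2 Burn-in from an explicit start

A starting value for $\theta$ comes from the moment relations in Section 4 of Christensen *et al.* (2000). Let $j(i)$ index a nearest neighbour of $x_i$, and put
$$Z=\big(y_i,\ y_i(y_i-1),\ y_iy_{j(i)}\big)_{i=1}^n.$$
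Let $\hat\theta$ minimize $|Z-\mathrm E_\theta Z|$ over $\Theta$.

**Theorem 4.** *Let $L^6\le H\le\infty$, $h=L^{-C}n^{-1/2}$ with $C$ sufficiently large, and $t_0=\lceil L/h\rceil$. In each case below, the total variation distance between the law of the output and $\pi$ tends to zero in probability.*

1. *In the setting of Theorem 1, start at $\gamma=0$ and make $2t_0$ updates (1).*
2. *In the setting of Theorem 3, draw $\theta$ uniformly from $\{\theta\in\Theta:\|\theta-\hat\theta\|_\infty\le n^{-1/2}\}$. Carry out part 1 with this $\theta$ fixed. Then make $\lceil L^Cn^{1/3}\rceil$ scans tuned as in part 2 of Theorem 3.*

## 5 Discussion

### 5.1 Choice of the truncation level

The choice $H=n^{1/3}$ attains the best exponent in each of Theorems 1–3 and is covered by Theorem 4. The best $h$ differs between Theorems 1 and 2. Choosing at random between the two values attains both bounds, since the proofs use lower bounds on Dirichlet forms.

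The results are asymptotic, and $L$ is not small for moderate $n$. They do not conflict with good performance of a constant $H$ on a data set where few conditional means exceed it.

### 5.2 Limitations

We do not determine the gap at $\kappa=1/4$, and we do not claim that the burn-in from $\gamma=0$ is optimal. Theorem 3 concerns mixing times and does not assert geometric ergodicity of the hybrid chain. Improper priors and infill designs are excluded. The lower bounds concern the proposal covariance $hI$, so they do not cover the data-dependent reparametrizations of Christensen *et al.* (2006).

## Appendix: proofs

### A.1 Conventions and typical states

All statements are for large $n$. Write $X\preceq Y$ if $|X|\le L^CY$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. For functions of the data this is required, for each $q$, with probability tending to one. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

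We use three standard facts (Bakry *et al.*, 2014). Let $\nu\propto e^{-U}$, where $U(x)-|x|^2/2$ is convex and may be infinite outside a convex set.

- **(F1)** If $f$ is $l$-Lipschitz, then $\nu(e^{f-\nu f})\le e^{l^2/2}$.
- **(F2)** For $q\ge2$, $\|f-\nu f\|_{L^q(\nu)}\le C_q\|\nabla f\|_{L^q(\nu)}$, with $C_2=1$.
- **(F3)** If $E_1,E_2$ are at distance at least $r$, then $\nu((E_1\cup E_2)^c)\ge cr\min\{\nu(E_1),\nu(E_2)\}$.

They apply to the posterior of $\gamma$ given $\theta$. Put $m=\mu\wedge H$, $v=\mu-m$, and
$$G=\nabla V=B+Q^{\mathrm T}v,\qquad J=\nabla^2V=I+Q^{\mathrm T}\operatorname{diag}(\mu)Q,\qquad b=QB=S+\Sigma(m-y).$$
Primes denote values at the proposal. Let
$$\Delta=\gamma'-\gamma,\qquad z=Q\xi,\qquad u=Q\Delta=\sqrt h\,z-hb/2.$$
The event $\Xi=\{\|z\|_\infty\le\log n,\ |\xi|^2\le2d\}$ is convex and symmetric, and holds w.o.p. Finally, define
$$\Psi=G^{\mathrm T}JG-\operatorname{tr}J^2-2\sigma^2\mu^{\mathrm T}QG+\sigma^4\sum_i\mu_i.$$
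Direct differentiation gives
$$\Psi e^{-V}=\sum_{j,l}\partial_j\partial_l\big(J_{jl}e^{-V}\big),\tag{3}$$
so $\Psi$ has posterior mean zero.

**Lemma 1.** *If $(\gamma,y)$ is drawn from the model, then w.o.p.*

*(a) $|S_i|\le\log L$, $\mu_i\le L$ and $y_i\le L$ for all $i$;*

*(b) $|\gamma|^2-d\preceq\sqrt n$, $S^{\mathrm T}(\mu-y)\preceq\sqrt n$, $G_1\preceq1$ and $|\Psi|\le n^{3/5}$;*

*(c) $n_H:=\#\{i:\mu_i>H/2\}\preceq N$;*

*(d) if $N\ge n^{1/3}$, the set $\mathcal I=\{i:y_i\ge H\log^2n\}$ satisfies $N\preceq|\mathcal I|$.*

*This remains true if $N$ is computed from a value $\sigma_0$ with $|\sigma-\sigma_0|\le n^{-1/4}$.*

*Proof.* Normal and Poisson tail bounds give (a) and the first claim in (b). Given $\gamma$ with $\max\mu_i\le L$, Bernstein's inequality gives $w^{\mathrm T}(y-\mu)\preceq|w|$ w.o.p. for any $w=w(\gamma)$. This proves the next two claims.

With $W=1+\max_i(\mu_i+y_i+|S_i|)$, the bounded row sums give $|\nabla\Psi|\le CW^C(\sqrt n+|\gamma|)$. Every moment of $W$ is $n^{o(1)}$. Apply (F2) to the posterior and average over $y$. Then $\mathrm E|\Psi|^q\le n^{q/2+o(1)}$ for every $q\ge2$, and Markov's inequality completes (b).

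Let $F_\lambda$ be the Euclidean norm of $\{(\eta_i-\lambda)_+\wedge1\}_i$. Its square lies between $\#\{\eta_i\ge\lambda+1\}$ and $\#\{\eta_i>\lambda\}$. It is $\sqrt\Lambda$-Lipschitz in $\gamma$, so $|F_\lambda-(\mathrm EF_\lambda^2)^{1/2}|\le\log n$ w.o.p. If $\log H\le2\sigma\sqrt{\log n}$ and $\lambda=\log H+O(\log\log n)$, normal tail bounds put $\mathrm EF_\lambda^2$ within a factor $L$ of $N-1$. Taking $\lambda=\log(H/2)-1$ proves (c), and larger $H$ follow by monotonicity. Taking $\lambda=\log(2H\log^2n)$ proves (d), since w.o.p. $y_i\ge\mu_i/2$ at all sites above this level. The stated change of $\sigma$ does not affect these estimates. $\square$

Call a state *typical* if it satisfies Lemma 1. The data together with a posterior draw have the same law as $(y,\gamma)$. Hence, for known parameters, the atypical states have negligible posterior probability.

### A.2 The acceptance ratio

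Let $R$ be the log Hastings ratio, and let $a(\gamma)=\mathrm E_\xi(1\wedge e^R)$ be the acceptance probability. Expanding the proposal densities gives
$$\begin{aligned}R&=V-V'+\tfrac12\Delta^{\mathrm T}(B+B')+\tfrac h8(|B|^2-|B'|^2)\\&=\sum_i\mu_iT(u_i)-\tfrac12u^{\mathrm T}(v+v')+\tfrac h8(|B|^2-|B'|^2),\end{aligned}\tag{4}$$
where $T(u)=1-e^u+u(1+e^u)/2=u^3/12+u^4/24+\cdots$.

Call a state *regular* if $y_i\le L$ and $\mu_i,\ |S_i|,\ |\gamma|/\sqrt n\le L^5$ for all $i$. For given data these states form a convex set containing the typical ones. On this set $\|b\|_\infty\preceq1$, $\|J\|\preceq1$, $|B|+|G|\preceq\sqrt n$ and $\Psi\preceq n$.

**Lemma 2.** *Let $h\le n^{-1/4}$ and $\zeta^2=h^3n+hn_H$. Uniformly over regular states, w.o.p. in $\xi$,*
$$R-h^2\Psi/8\preceq\zeta+\zeta^2.$$

*Proof.* First take $H=\infty$, and mark the corresponding quantities by $\circ$. On $\Xi$ we have $|u_i^\circ|\preceq\sqrt h$, and
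$$\nabla_\xi R^\circ=\sqrt h\,\Big[Q^{\mathrm T}\{\mu_i\dot T(u_i^\circ)\}_i-\tfrac h4(JG)(\gamma'^\circ)\Big]$$
has norm $\preceq(h^3n)^{1/2}$. By (F1), $R^\circ-\mathrm E(R^\circ\mid\Xi)\preceq(h^3n)^{1/2}$ w.o.p.

Regard $R^\circ$ as a function of $s=\sqrt h$. On $\Xi$ its sixth derivative is $\preceq n$ for $|s|\le n^{-1/8}$, so
$$R^\circ=s^3R_3+s^4R_4+s^5R_5+O(L^Ch^3n)$$
for polynomials $R_j$ in $\xi$. Since $R^\circ$ is invariant under $(s,\xi)\mapsto(-s,-\xi)$, the polynomials $R_3,R_5$ are odd and have mean zero on $\Xi$. From (4),
$$R_4=\sum_i\mu_i\Big\{\frac{z_i^4}{24}-\frac{(QG)_iz_i^2}{4}\Big\}+\frac{G^{\mathrm T}JG-|J\xi|^2}{8}.$$
Thus $\mathrm ER_4=\Psi/8$, and conditioning on $\Xi$ changes this negligibly.

Now compare $R$ and $R^\circ$ at the same $\xi\in\Xi$. The vectors $v,v'$ are supported on the $n_H$ sites with $\mu_i>H/2$, and $\|v'-v\|_\infty\preceq\sqrt h$. Also $\|u-u^\circ\|_1=\frac h2\|\Sigma v\|_1\preceq hn_H$. So the first term of the second line of (4) changes by $\preceq hn_H$. The second term equals $-\sqrt h\,z^{\mathrm T}v+O(L^Chn_H)$, and $z^{\mathrm T}v\preceq\sqrt{n_H}$ w.o.p.

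For the third term, both $B-G$ and $B'-G(\gamma'^\circ)$ have the form $Q^{\mathrm T}w$ with $\|w\|_1\preceq n_H$. Each of the four vectors $B,G,B',G(\gamma'^\circ)$ has entries $\preceq1$ after multiplication by $Q$. Hence each squared norm changes by $\preceq n_H$. $\square$

### A.3 Proof of Theorem 1

The next lemma is the conductance argument of Lovász and Simonovits (1993), written as a weak Poincaré inequality (cf. Andrieu *et al.*, 2022).

**Lemma 3.** *Let $\pi$ satisfy (F3), let $P$ be $\pi$-reversible, and let $r\le1$. Suppose that $\|P(x,\cdot)-P(\tilde x,\cdot)\|_{TV}\le7/8$ whenever $x,\tilde x\in\mathcal A$ and $|x-\tilde x|\le r$. Then*
$$\operatorname{Var}_\pi f\le Cr^{-2}\{\mathcal E(f)+\pi(\mathcal A^c)\|f\|_\infty^2\}.$$

*Proof.* Let $\pi(E)\le1/2$ and $\Phi=\int_EP(x,E^c)\,d\pi$. Let $E_1\subseteq E$ and $E_2\subseteq E^c$ consist of the points of $\mathcal A$ that cross to the other set with probability less than $1/16$. They are at distance at least $r$, and the remaining mass $w$ is at most $32\Phi+\pi(\mathcal A^c)$. By (F3), $w\ge cr(\pi(E)-w)$. Thus $r\pi(E)\le C\{\Phi+\pi(\mathcal A^c)\}$.

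Let $f_\pm$ be the positive and negative parts of $f$ minus its median. Integration over the level sets of $f_\pm^2$ and the Cauchy-Schwarz inequality give
$$r\,\pi(f_\pm^2)\le C\{\mathcal E(f)^{1/2}\pi(f_\pm^2)^{1/2}+\pi(\mathcal A^c)\|f\|_\infty^2\}.$$
The claim follows. $\square$

Part (a) of the following lemma uses the argument of the detectability lemma (Anshu *et al.*, 2016).

**Lemma 4.** *(a) Let a scan consist of at most four lazy reversible updates $P_j$. Suppose that $A\ge1$ and*
$$\operatorname{Var}_\pi f\le A\sum_j\mathcal E_j(f)+\varepsilon_0\|f\|_\infty^2$$
*for all bounded $f$. Then $t$ scans from an $M$-warm start give a density with variance at most $M^2(e^{-t/(16A)}+\varepsilon_0)$ under $\pi$.*

*(b) Let a scan consist of a lazy reversible update with form $\mathcal E$, and of $\pi$-preserving updates that leave $\gamma$ unchanged. If $\nu$ is $2$-warm, $\nu_t$ is the law after $t$ scans and $f=f(\gamma)$, then $|\nu f-\nu_tf|^2\le2t\,\mathcal E(f)$.*

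*Proof.* A lazy reversible kernel satisfies $0\le P\le I$, so
$$\|g-Pg\|^2\le\mathcal E(g)\le\|g\|^2-\|Pg\|^2.\tag{5}$$
For (a), put $g_j=P_jg_{j-1}$ and $\epsilon_j^2=\|g_{j-1}\|^2-\|g_j\|^2$. Then
$$\mathcal E_j(g_0)^{1/2}\le\mathcal E_j(g_{j-1})^{1/2}+\|g_0-g_{j-1}\|\le\sum_{l\le j}\epsilon_l.$$
A scan therefore reduces the variance of the density $g_0$ by at least $\sum_j\mathcal E_j(g_0)/16$. Densities stay bounded by $M$, and iteration proves (a).

For (b), the reversible update changes $\langle f,g\rangle$ by at most $\{\mathcal E(f)\mathcal E(g)\}^{1/2}$, where $g$ is the current density. The other updates preserve $\langle f,g\rangle$ and do not increase $\|g\|$. By (5), the successive values of $\mathcal E(g)$ sum to at most $2$. Now use Cauchy-Schwarz. $\square$

**Lemma 5.** *Suppose that the atypical states have negligible posterior probability. There are a function $f(\gamma)$ with $|f|\le1$ and a $2$-warm law $\nu$ such that $\operatorname{Var}_\pi f\ge1/2$ and $\nu f-\pi f\ge0.9$. For some $C_0$, simultaneously for all $h$,*
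$$\mathcal E(f)\le L^Ch\,\mathbf 1\{h\le L^{C_0}/\tau\}+\text{a negligible term}.$$
*This holds for (1), and for the random walk with $\tau=n$.*

*Proof.* At a typical state $G_1\preceq1$, and $J_{11}\preceq1$ within unit distance in the first coordinate. So $V$ changes by at most $1$ over a distance $L^{-C}$ in that coordinate. The conditional density of $\gamma_1$ given all other variables is therefore $\preceq1$ at typical states.

Let $\bar\gamma$ be the posterior median of $\gamma_1$. For large $C$ we get $\pi(|\gamma_1-\bar\gamma|\le L^{-C})\le0.01$. Take $f$ to be $L^C(\gamma_1-\bar\gamma)$ clipped to $[-1,1]$, and $\nu=\pi(\cdot\mid\gamma_1>\bar\gamma)$. If $h\le L^{C_0}/\tau$, then w.o.p. $\Delta_1\preceq\sqrt h+h\sqrt N\preceq\sqrt h$, which gives the bound.

For larger $h$ we show that $\pi(a)$ is negligible. The stationary measure of accepted moves is symmetric in $(\gamma,\gamma')$. Hence $\pi(a)\le2\Pr(A\le0)$ for any antisymmetric statistic $A(\gamma,\gamma')$, where $\gamma'$ is a proposal from stationarity. It suffices to find such an $A$ that is positive w.o.p.

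If $N\ge n^{1/3}$, take $A=\sum_{i\in\mathcal I}u_i$. For $i\in\mathcal I$ a typical state has $b_i\le\log L+\Lambda H-\sigma^2y_i\le-1$. Thus, w.o.p.,
$$A\ge h|\mathcal I|/2-(h|\mathcal I|)^{1/2}\log n,$$
which is positive for large $C_0$.

If $N<n^{1/3}$, take
$$A=|\gamma'|^2-|\gamma|^2=2\sqrt h\,\gamma^{\mathrm T}\xi+h(|\xi|^2-\gamma^{\mathrm T}B)-h^{3/2}B^{\mathrm T}\xi+\tfrac14h^2|B|^2.$$
At typical states $\gamma^{\mathrm T}B=|\gamma|^2+S^{\mathrm T}(\mu-y)-S^{\mathrm T}v=d+O(L^C\sqrt n)$, and so $|B|^2\ge d/2$. Hence, w.o.p.,
$$A\ge h^2n/8-L^C\sqrt n\,(h^{1/2}+h+h^{3/2})>0.$$
For the random walk the same statistic is at least $hn/2-L\sqrt{hn}>0$. None of the exceptional events depends on $h$. $\square$

*The lower bounds.* If $\nu_t$ is within $1/4$ of $\pi$, then $\nu f-\nu_tf\ge0.4$. Lemmas 4(b) and 5 give $t\ge L^{-C}\tau$.

*The upper bound for (1).* Let $h\le L^{-C_1}/\tau$ with $C_1$ large. Lemmas 1 and 2 give $a(\gamma)\to1$ uniformly on typical states. Two such states within $\sqrt h/4$ have proposal means within $\sqrt h/2$. Apply Lemma 3 to the non-lazy kernel, noting that laziness only halves $\mathcal E$. This gives
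$$\operatorname{Var}_\pi f\le Ch^{-1}\{\mathcal E(f)+\pi(\text{atypical})\|f\|_\infty^2\}.\tag{6}$$
Take $h=L^{-C_1}/\tau$ and use Lemma 4(a).

*The upper bound for the random walk.* When $\max y_i\le L$, non-negativity of $\Sigma$ gives, at every state and for every $H\le\infty$,
$$b_i\ge S_i+\sigma^2m_i-\Lambda L,\qquad\text{and so}\qquad b_i\ge\sigma^2m_i-CL\quad\text{if }\mu_i\ge\tfrac12.\tag{7}$$
Summing the second inequality with $H=\infty$ yields $\|\mu\|_1\le C(\sqrt n\,|G|+Ln)$. Let $h=L^{-3}/n$. On $\Xi$,
$$V'-V\le\sqrt h\,G^{\mathrm T}\xi+hL(n+\|\mu\|_1)=\sqrt h\,\{G^{\mathrm T}\xi+o(|G|)\}+o(1).$$
Hence $a\ge1/2-o(1)$ everywhere. Of two states, the one with lower density accepts any given proposal at least as readily as the other. Lemma 3 therefore applies with $\mathcal A=\mathbb R^d$ and $r=\sqrt h/4$, giving $\operatorname{Gap}\ge ch$. This completes the proof of Theorem 1. Together with Lemma 5 it also proves the random walk part of Theorem 2. $\square$

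### A.4 Proof of Theorem 2

We may assume that $\max y_i\le L$.

**Upper bounds.** Indicators of shrinking balls and the continuity of $a$ show that $\operatorname{Gap}\le\inf_\gamma a(\gamma)$. By Lemma 5 we need only consider $h\le L^{C_0}n^{-1/3}$, and then $\operatorname{Gap}\le L^Ch$ up to a negligible term. We exhibit three states at which $a$ is negligible unless $h$ is small.

*Step 1: if $\kappa>0$, we may assume $h\le L^5n^{-1/2}$.* Let $\nu\propto e^{-\lambda|\gamma|^2/2}\pi$ with $\lambda=L^{-6}$. Integration by parts gives $(1+\lambda)\nu(\gamma)=Q^{\mathrm T}(y-\nu(\mu))$, whence
$$(1+\lambda)\nu(S_i)\le\Lambda L-\sigma^2\nu(\mu_i).$$
By (F1), $\nu(\mu_i)\le Ce^{\nu(S_i)}$. Considering the two signs of $\nu(S_i)$, we get $\nu(\mu_i)\le CL$. It follows that $\nu(S_i)\le\log(CL)$, $|\nu(S_i)|\le CL$ and $|\nu(\gamma)|\le CL\sqrt n$.

By (F1), w.o.p. under $\nu$ we have $\mu_i\le CL^2$, $|S_i|\le CL$ and $|\gamma|\le CL\sqrt n$. These states are regular. The others contribute negligibly to the expectations below, since the integrands have polynomially bounded second moments. By (3),
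$$\nu(\Psi)=\lambda^2\nu(\gamma^{\mathrm T}J\gamma)-\lambda\,\nu(\operatorname{tr}J)\le\lambda^2L^5n-\lambda n.$$
So some regular state has $\Psi\le-\lambda n/2$. It has $n_H=0$, because $\kappa>0$. If $h>L^5n^{-1/2}$, the error in Lemma 2 is $\preceq\sqrt h\,h^2n$, and hence $R\le-L$ w.o.p.

*Step 2: if $\kappa<1/4$, we may assume $h\le L/(nH)$.* The restrictions so far imply $H\sqrt h\le n^{-c}$. Take
$$\gamma=Q^{\mathrm T}\Sigma^{-1}(\mathbf 1\log H-D\beta),$$
so that every $\mu_i=H$. Then $|\gamma|\preceq\sqrt n$, $|B|\preceq H\sqrt n$, and $u_i=\sqrt h\,(z_i+o(1))$ uniformly. By (F1), $|z_+|^2\ge cn$ w.o.p. Since $v=0$,
$$u^{\mathrm T}(v+v')\ge H|u_+|^2\ge chHn.$$
The other terms in (4) satisfy
$$\sum_i\mu_iT(u_i)\preceq Hh^{3/2}n,\qquad h(|B|^2-|B'|^2)\le2h|B||B'-B|\preceq H^2h^{3/2}n.$$
Both bounds are $o(hHn)$. So $R\le-chHn$ w.o.p., and $a(\gamma)$ is negligible if $h>L/(nH)$.

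*Step 3: if $\kappa>1/4$, we may assume $h\le L/H$.* Otherwise $\bar\mu=L/h$ lies in $[L^{-4}\sqrt n,H]$. As in Step 2, take a state with every $\mu_i=\bar\mu$. Then $c\bar\mu\sqrt n\le|B|\le C\bar\mu\sqrt n$. On $\Xi$, (7) gives $u_i\le-cL$. So $\mu_i'\le1$, $|\gamma'|+|B'|\preceq\sqrt n$ and $V-V'\le2\bar\mu n$. Consequently
$$R=V-V'+\tfrac12|\xi|^2-\tfrac12\big|\xi-\tfrac{\sqrt h}2(B+B')\big|^2\le3\bar\mu n-cL\bar\mu n\le-L.$$
The three steps prove the upper bounds.

**Lower bounds.** Here every state must be controlled. Write $V=\tilde V+\sum_i\chi(\eta_i)$, where $\chi(x)=\int_{-\infty}^x(e^s-H)_+\,ds$. Then $\tilde V$ is convex and its gradient $B$ is $(1+\Lambda H)$-Lipschitz. Since $\Delta+hB/2=\sqrt h\,\xi$, the first line of (4) becomes
$$R=\tilde R-\sum_i\{\chi(\eta_i')-\chi(\eta_i)\},\tag{8}$$
$$\tilde R=(\tilde V-\tilde V'+\Delta^{\mathrm T}B')-\tfrac{\sqrt h}2\xi^{\mathrm T}(B'-B)-\tfrac h8|B'-B|^2.\tag{9}$$
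By (7), $\eta_i'\le\eta_i-hS_i/2+h\Lambda L+\sqrt h\,z_i$, and the right side increases with $\eta_i$. For $h\le n^{-1/2}$ it follows that, on $\Xi$,
$$\mu_i\le H/2\ \Rightarrow\ \mu_i'\le H,\qquad\quad \mu_i>H/2\ \Rightarrow\ u_i\le\sqrt h\,z_i+ChL.\tag{10}$$

*The case $\kappa<1/4$.* Take $h=L^{-3}/(nH)$. By smoothness and convexity, the first bracket in (9) is at least $|B'-B|^2/\{2(1+\Lambda H)\}$. So $\tilde R\ge-ChH|\xi|^2=-o(1)$ on $\Xi$. Monotonicity of $\chi$, Taylor's formula and (10) bound the sum in (8) from above by
$$\sqrt h\,v^{\mathrm T}z+ChL(\|v\|_1+Hn).$$
Moreover $\|v\|_1\le\sqrt n\,|Q^{\mathrm T}v|/\sigma$. Thus, with $\epsilon=1/50$, we have $R\ge-o(1)$ on
$$\Xi\cap\{\xi^{\mathrm T}Q^{\mathrm T}v\le-\epsilon|Q^{\mathrm T}v|\}.$$

Consider two states within $\epsilon\sqrt h/2$. Their proposal laws are within $\epsilon$ in total variation, and the two noise vectors that yield a given proposal differ by at most $\epsilon$. The normals $Q^{\mathrm T}v$ and $Q^{\mathrm T}\tilde v$ have non-negative inner product, since $\Sigma$, $v$ and $\tilde v$ have non-negative entries. The two half-spaces, with $2\epsilon$ in place of $\epsilon$, therefore intersect in Gaussian measure at least $1/4-2\epsilon$. So the two non-lazy kernels share mass at least $1/4-3\epsilon-o(1)>1/8$. Lemma 3 gives $\operatorname{Gap}\ge ch$.

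*The case $\kappa>1/4$.* Take $h=L^{-2}\min(n^{-1/2},1/H)$. Then $hH\to0$, $h^2L^2n\to0$ and $H\sqrt h\ge n^c$. We show that $a\to1$ uniformly on $\mathbb R^d$. Lemma 3 then gives $\operatorname{Gap}\ge ch$.

Call site $i$ *fast* if $|b_i|\ge8h^{-1/2}\log n$, and *slow* otherwise. On $\Xi$, a fast site has $|u_i|\ge3\sqrt h\log n$, with sign opposite to that of $b_i$. By (7), every site with $\mu_i>H/2$ is fast and moves down. Hence (8) and (10) give $R\ge\tilde R$ on $\Xi$.

Put $K_i=\int_{\eta_i'}^{\eta_i}(e^s\wedge H-m_i')\,ds$. Since $B'-B=\Delta+Q^{\mathrm T}(m'-m)$, (9) yields
$$\tilde R\ge-\tfrac h4(\Delta^{\mathrm T}B+|\Delta|^2)+\sum_ir_i,\qquad r_i=K_i-\tfrac{\sqrt h}2z_i(m_i'-m_i)-\tfrac{h\Lambda}4(m_i'-m_i)^2.$$
The first term is w.o.p. at least
$$\tfrac1{16}h^2|B|^2-\tfrac14h^{3/2}|B|\log n-h^2d\ \ge\ -h\log^2n-h^2d=-o(1).$$

*Fast sites have $r_i\ge0$ on $\Xi$.* The function $e^s\wedge H$ is non-decreasing and $H$-Lipschitz, so $(m_i'-m_i)^2\le2HK_i$. We also have
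$$K_i\ge\tfrac13|m_i'-m_i|\min(|u_i|,1).\tag{11}$$
For an upward move, which stays below $H$, this follows from convexity of the exponential. For a downward move put $x=\log(m_i/m_i')\le|u_i|$; the case $x=0$ is trivial. Log-concavity of $e^s\wedge H$ gives
$$K_i\ge\frac{|u_i|}{x}\,m_i'(e^x-1-x)\ge\frac{|u_i|}{2+x}(m_i-m_i'),$$
which implies (11). Therefore $r_i\ge K_i/2-\frac12\sqrt h\,|m_i'-m_i|\log n\ge0$.

*Slow sites.* These are untruncated before and after the move on $\Xi$. With $w_i=hb_i/2=o(1)$ and $u_i=\sqrt h\,z_i-w_i$, the term $r_i$ agrees on $\Xi$ with
$$\bar r_i(z_i)=\mu_i\big\{T(u_i)-\tfrac12w_i(e^{u_i}-1)\big\}-\tfrac{h\Lambda}4\mu_i^2(e^{u_i}-1)^2.$$
If $\mu_i\ge CL$, then (7) gives $w_i\ge ch\mu_i$. Hence at every slow site
$$h^2(\mu_i+\mu_i^2)\le CL^{-1}\mu_iw_i^2+Ch^2L^2.$$
The expression in braces in $\bar r_i$ has mean $w_i^2/2+O(|w_i|h+|w_i|^3+h^2)$, and $\mathrm E(e^{u_i}-1)^2\le C(h+w_i^2)$. Using $h\mu_i\le hH\to0$, we obtain
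$$\mathrm E\bar r_i\ge\tfrac18\mu_iw_i^2-Ch^2L^2,$$
$$\mathrm E(d\bar r_i/dz_i)^2\le Ch\big\{\mu_i^2(h^2+w_i^2)+h^2\mu_i^4(h+w_i^2)\big\}\le ChH(\mu_iw_i^2+h^2L^2).$$
Let $W=\sum_{\rm slow}\mu_iw_i^2$. Then $\sum_{\rm slow}\bar r_i$ has mean at least $W/8-o(1)$ and, by (F2), variance $o(W+1)$. By Chebyshev's inequality it exceeds any fixed negative number with probability $1-o(1)$, uniformly in $\gamma$. Thus $a\to1$ uniformly. $\square$

### A.5 Proof of Theorem 3

Let $\mathcal C_K=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le Kn^{-1/2}\}$.

**Lemma 6.** *Let the data be generated under $\theta_0$.*

*(a) For fixed $K$, the ratio of the supremum to the infimum of the posterior density of $\theta$ on $\mathcal C_K$ is $O_P(1)$.*

*(b) For every $\epsilon>0$ there is a $K$ such that $\pi(\mathcal C_K^c)\le\epsilon$ with probability at least $1-\epsilon$.*

*(c) Suppose that an event concerning $(\theta,\gamma,y)$ has negligible probability under the model, uniformly for $\|\theta-\theta_0\|_\infty\le n^{-1/4}$. Then it has negligible posterior probability.*

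*Proof.* Let $\varphi_\theta$ be the normal density of $\eta$, and $U$ its score at $\theta_0$. The matrix $\Sigma^{-1}$ and the first two derivatives of $\Sigma$ have bounded norms. Taylor's formula gives
$$\sup_{\mathcal C_K}|\log(\varphi_\theta/\varphi_{\theta_0})|\le W:=C_K\big(1+|U|/\sqrt n+|\eta-D\beta_0|^2/n\big).$$
Each component of $U$ is a linear form with variance $O(n)$ or a centred quadratic form whose matrix has bounded norm. Hence $\mathrm E_{\theta_0}e^W=O(1)$. The likelihood ratio is
$$p(y\mid\theta)/p(y\mid\theta_0)=\mathrm E_{\theta_0}(\varphi_\theta/\varphi_{\theta_0}\mid y).$$
By Jensen's inequality it lies between $1/\mathrm E_{\theta_0}(e^W\mid y)$ and $\mathrm E_{\theta_0}(e^W\mid y)$. This proves (a).

Let $p(y)$ be the prior predictive probability. Integration over $\mathcal C_1$ shows that $\Omega_\lambda=\{p(y)\ge\lambda n^{-k/2}p(y\mid\theta_0)\}$ has probability at least $1-C\lambda$. For any event $E$,
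$$\mathrm E_{\theta_0}\{\pi(E);\Omega_\lambda\}\le C\lambda^{-1}n^{k/2}\int_\Theta \mathrm P_\theta(E)\,d\theta.\tag{12}$$

Next we bound the error of $\hat\theta$. With $j=j(i)$, the entries of $\bar Z(\theta)=\mathrm E_\theta Z$ have logarithms
$$d_i^{\mathrm T}\beta+\sigma^2/2,\qquad 2d_i^{\mathrm T}\beta+2\sigma^2,\qquad (d_i+d_j)^{\mathrm T}\beta+\sigma^2+\Sigma_{ij}.$$
These determine $\sigma$, $d_i^{\mathrm T}\beta$ and $\log\alpha$ in a Lipschitz manner. Each index occurs in boundedly many entries, so $|\bar Z(\theta)-\bar Z(\theta')|^2\ge cn|\theta-\theta'|^2$. The minimizing property of $\hat\theta$ then gives
$$n|\hat\theta-\theta|\le C\sup_{\theta'\in\Theta}\big|\partial\bar Z(\theta')^{\mathrm T}(Z-\bar Z(\theta))\big|.$$

For a non-random $w$ with bounded entries, $w^{\mathrm T}(Z-\bar Z(\theta))$ has $L^q(\mathrm P_\theta)$-norm at most $C_q\sqrt n$. Indeed, given $\gamma$, the entries of $Z-\mathrm E(Z\mid\gamma)$ split into boundedly many groups of independent variables, to which the Marcinkiewicz-Zygmund inequality applies. The remaining term $w^{\mathrm T}\mathrm E(Z\mid\gamma)$ is handled by (F2). The first two derivatives of $\bar Z$ have bounded entries, so Sobolev's inequality on $\Theta$, with $q>k$, yields
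$$\sup_\theta\mathrm E_\theta(\sqrt n\,|\hat\theta-\theta|)^q\le C_q.\tag{13}$$

Apply (12) to $E=\{\theta\notin\mathcal C_K,\ \hat\theta\in\mathcal C_{K/2}\}$, on which $\|\hat\theta-\theta\|_\infty\ge\|\theta-\theta_0\|_\infty/2$. By (13), the right side is at most $C_q\lambda^{-1}K^{k-q}$. Also $\mathrm P_{\theta_0}(\hat\theta\notin\mathcal C_{K/2})\le C_qK^{-q}$. This proves (b). With $K=n^{1/4}$ it shows that $\pi(\mathcal C_K^c)$ is negligible, and (c) follows from (12). $\square$

By Lemmas 1 and 6(c), the atypical states have negligible joint posterior probability. The proof of Lemma 5 applies unchanged to the joint posterior, and Lemma 4(b) gives part 1.

For part 2, let $f(\theta,\gamma)$ be bounded and $g(\theta)=\pi(f\mid\theta)$. Choose $h$ as in Section A.3. Integrating (6), or the random walk gap, over $\theta$ gives
$$\|f-g\|^2\le L^C\tau\,\mathcal E_\gamma(f)+\epsilon_n\|f\|_\infty^2,\tag{14}$$
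where $\epsilon_n$ denotes a negligible quantity.

Give each parameter block the proposal variance $r^2$, where $r=L^{-C_2}n^{-1/2}$ and $C_2$ is large. At a typical state, with $\gamma$ fixed, the first two $\theta$-derivatives of $\eta$ have norms $\preceq\sqrt n$. So $\eta$ changes by at most $1$ when $\theta$ moves by at most $r$. On this ball, the $\theta$-Hessian of $\sum_i(y_i\eta_i-\mu_i)$ is $\preceq n$. Its gradient at the centre, $(\partial\eta)^{\mathrm T}(y-\mu)$, is $\preceq\sqrt n$ w.o.p. by Bernstein's inequality.

Hence, outside a set of negligible posterior probability, the log likelihood changes by $o(1)$ on the ball. The update of a block of dimension $k_j$ then has transition density at least $cr^{-k_j}$ to every point of $\Theta$ within distance $r$ in that block. This also holds for the Langevin-Hastings update of $\beta$ when $N\le\sqrt n$, because its drift on the ball is $\preceq r^2(\sqrt n+N)$ and hence $o(r)$.

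Fix $K$. Under the uniform law on the box $\mathcal C_K$, the variance of $g$ is at most the sum of its expected variances within the three blocks. Divide the range of a block into $\preceq1$ congruent cells with sides comparable to $r$, so that points in equal or adjacent cells are within $r$. Join two uniform points through independent uniform points in a chain of adjacent cells. By Cauchy-Schwarz, the block variance is at most $L^C$ times the average over $\theta$ of
$$r^{-k_j}\int_{|\theta'-\theta|\le r}\{g(\theta')-g(\theta)\}^2\,d\theta',$$
where $\theta'\in\mathcal C_K$ varies in that block only. Lemma 6(a) lets us replace the uniform law by the posterior. Constants depending on $K$ are absorbed in a factor $L$. So, with probability tending to one,
$$\operatorname{Var}_\pi g\le L^C\sum_j\mathcal E_j(g)+\{4\pi(\mathcal C_K^c)+\epsilon_n\}\|f\|_\infty^2,$$
where $j$ runs over the parameter blocks.

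Now $\mathcal E_j(g)\le2\mathcal E_j(f)+2\|f-g\|^2$ and $\operatorname{Var}_\pi f=\|f-g\|^2+\operatorname{Var}_\pi g$. With (14) this gives
$$\operatorname{Var}_\pi f\le L^C\tau\Big\{\mathcal E_\gamma(f)+\sum_j\mathcal E_j(f)\Big\}+\{4\pi(\mathcal C_K^c)+\epsilon_n\}\|f\|_\infty^2.$$
By Lemma 6(b), a large $K$ makes the last coefficient smaller than $\varepsilon^2/M^2$ with probability arbitrarily close to one. Since $C$ does not depend on $K$, Lemma 4(a) proves part 2. $\square$

### A.6 Proof of Theorem 4

For part 1 we use only that $\max y_i\le L$ and $\pi(\text{atypical})\le n^{-10}$. We compare the algorithm with the unadjusted chain $U_{l+1}=U_l-hB(U_l)/2+\sqrt h\,\xi_l$.

*Step 1: started at $0$ or at a typical state, $U$ stays regular up to time $t_0$ w.o.p.* Let $O_0=0$ and $O_{l+1}=(1-h/2)O_l+\sqrt h\,\xi_l$. Then w.o.p. $\|QO_l\|_\infty\le\log L$ and $|O_l|\le2\sqrt d$ for all $l\le t_0$. The difference $W_l=U_l-O_l$ satisfies
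$$W_{l+1}=(1-h/2)W_l+\tfrac h2Q^{\mathrm T}\{y-m(U_l)\}.$$
If $(QW_l)_i\ge3\log L$, then $\sigma^2m_i>\Lambda L$ and this coordinate decreases. Otherwise its next value is at most $3\log L+1$. Thus $\mu_i\le CL^4$ throughout. The recursion then gives $\|QW_l\|_\infty\le CL^4$ and $|W_l|\le CL^4\sqrt n$.

*Step 2: the accepted moves can be coupled with $U$.* The successive distinct states of the algorithm form a Markov chain, the *jump chain*. Its transition density relative to the proposal is $(1\wedge e^R)/a$. At regular states $n_H=0$ and $h^2\Psi=o(1)$. By Lemma 2, $a\ge1/2$ there, and the relative density is $1+O(L^{C'}\sqrt{h^3n})$ w.o.p., with $C'$ independent of $C$.

The squared Hellinger distance per step is therefore $O(L^{2C'}h^3n)$. For large $C$ we have $t_0L^{2C'}h^3n\to0$. Multiplying the lower bounds on the Hellinger affinities shows that the two path laws, stopped on leaving the regular set, are within $o(1)$ in total variation. By Step 1 the stopping can be removed.

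*Step 3: the law at time $t_0$ is nearly warm.* The jump chain has invariant law $a\pi/\pi(a)\le3\pi$. Take one jump chain started at $0$ and one started from this law, and couple each with an unadjusted chain by Step 2.

On the regular set $I\le J\le L^6I$. With common noise, the two unadjusted chains therefore approach each other by a factor $1-h/2$ at each step. They are within $1/n$ before step $t_0/8-1$, and one maximally coupled step then merges them with probability $1-o(1)$. So, with probability $1-o(1)$, the jump chains are regular and agree at all steps from $t_0/8$ to $t_0$.

At regular states the lazy algorithm moves with probability at least $1/4$. It therefore makes between $t_0/8$ and $t_0$ jumps in $t_0$ updates, with probability $1-o(1)$. On the event that all these statements hold, its state $X_{t_0}$ is one of the first $t_0+1$ states of the stationary jump chain. Hence, for every set $E$,
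$$\Pr(X_{t_0}\in E,\ \text{this event holds})\le3(t_0+1)\,\pi(E).$$
The law of $X_{t_0}$ is thus within $o(1)$ of an $n$-warm law. By (6) and Lemma 4(a), another $t_0$ updates bring it within $o(1)$ of $\pi$. This proves part 1.

For part 2, (13) and Lemma 6(a),(b) show that the initial law of $\theta$ has density $O_P(1)$ with respect to its marginal posterior. By Lemma 6(c), the two hypotheses used in part 1 hold conditionally on $\theta$, except on a set of initial probability $o_P(1)$. After the burn-in, the joint law is therefore within $o_P(1)$ of an $O_P(1)$-warm law. Theorem 3 applies for every fixed $M$ and $\varepsilon$ with the same $C$ and the same proposal variances, which completes the proof. $\square$
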